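# Approximate Quantifier Elimination for Nested Weighted Model Integration over Non-Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) reduces probabilistic inference to the computation of one integral. Queries about decisions, adversaries or nested probabilities require integrals that alternate with maximization and minimization. Their intermediate results are transcendental functions, to which quantifier elimination does not apply. In this work, we show that such queries admit approximate quantifier elimination. Consider a query with $n$ variables in $[0,1]$ and nesting depth $d$, built from $[0,1]$-valued semi-algebraic weights by integrals, suprema, infima and Lipschitz semi-algebraic connectives. Our deterministic algorithm returns a semi-algebraic function that is within additive error $\epsilon$ of the query at every point. It runs in time $M^{n^{O(d)}}$, where $M$ bounds the input size and $\log(1/\epsilon)$. This is polynomial in the number of digits for fixed $n$ and $d$, and singly exponential in $n$ for fixed $d$. As an application, we approximate the values of infinite-horizon reachability games on the unit cube with semi-algebraic dynamics and Cauchy noise of scale $\gamma$. In fixed dimension, this takes time polynomial in the input size, $1/\gamma$ and $\log(1/\epsilon)$.

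## 1 Introduction

Many probabilistic models mix logical constraints with continuous variables. Weighted model integration (WMI) [Belle *et al.*, 2015] performs inference in such models by integrating a weight function over the solutions of a formula. Recently, [Akshay *et al.*, 2025] gave a method with guaranteed error bounds for semi-algebraic weights and constraints. It subdivides the domain into hyper-rectangles and classifies them by linear programming. The number of hyper-rectangles can be exponential in the number of requested digits: a triangle already needs $\Omega(1/\epsilon)$ of them.

In applications, one integral is often not enough. Choosing a design before observing the noise gives a query of the form $\sup\int$. A probabilistic program with nondeterminism, or a game against nature, gives a longer alternation of $\sup$, $\inf$ and $\int$. Without integrals, such queries are solved by quantifier elimination over the reals. With integrals, we leave the semi-algebraic world. For instance, the area of $\{y\in[0,1]^2 \mid y_1y_2\le x\}$ is $x-x\ln x$. Nor is it enough to evaluate an inner integral on a grid, since the weights may be discontinuous and an outer supremum may depend on a single point.

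**Our contributions.** We show that, up to an error $\epsilon$, integrals can be eliminated with the same kind of complexity bound as ordinary quantifiers. The error enters the bound only through $\log(1/\epsilon)$. Our contributions are as follows:

1. We give an elimination algorithm for nested WMI queries over the unit cube, with $[0,1]$-valued semi-algebraic weights and Lipschitz connectives. For $n$ variables and depth $d$, it computes a uniformly $\epsilon$-tight semi-algebraic approximation in time $M^{n^{O(d)}}$, where $M$ bounds the input size and $\log(1/\epsilon)$ (Theorem 1). The weights need not be continuous, and the constraints need not be smooth, convex or generic. The doubly exponential dependence on $d$ is unavoidable.
2. The main ingredient is a piecewise rational approximation of the volume of a semi-algebraic set that depends on parameters (Proposition 1). It is valid at every parameter value, including those where the set degenerates. Its proof rests on a stability bound for Picard–Fuchs equations, which we obtain from the Hodge metric.
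3. We give two applications. The first is sound quantifier elimination for formulas with nested probability thresholds, up to a tolerance $\delta$ in the thresholds (Corollary 1). The second is an algorithm for controlled Lévy flights on the unit cube with *unbounded* horizon. In fixed dimension, its time is polynomial in the input size, $\log(1/\epsilon)$ and the inverse noise scale (Theorem 2).

**Related Works.** Nested queries are studied as stochastic satisfiability modulo theories [Fränzle *et al.*, 2008]. Over continuous non-linear domains, guaranteed bounds are obtained with interval methods [Gao and Fränzle, 2015; Li *et al.*, 2026]. For multistage *linear* programs with random costs, [Forcier *et al.*, 2024] achieve time polynomial in $\log(1/\epsilon)$ when the dimensions and the horizon are fixed. We know of no such published bound for nested non-linear queries. Approximate quantifier elimination without integrals was considered by [Akshay *et al.*, 2024].

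Volumes with parameters have first-order approximations of size polynomial in $1/\epsilon$ [Koiran, 1995]. In fixed dimension, complex cells give analytic parametrizations of polylogarithmic size [Binyamini and Novikov, 2019]. For one *fixed* compact set without parameters, [Lairez *et al.*, 2019] compute the volume by Picard–Fuchs equations in time almost linear in the number of digits, which is faster than our method in that setting. Exponentially convergent bounds are also known for quasi-homogeneous sublevel sets [Henrion and Lasserre, 2026].

We follow [Lairez *et al.*, 2019] in using Picard–Fuchs equations. We construct them by the Griffiths–Dwork method, as in [Bostan *et al.*, 2013], and start from the Fermat polynomial, as in [Sertöz, 2019]. Our task is to carry out this computation symbolically in the parameters, with bounds that hold for all parameter values at once.

## 2 Preliminaries

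This section fixes the representation of our inputs and defines nested queries.

**Semi-algebraic Sets and Functions.** A *description* of a semi-algebraic set is a list of integer polynomials, together with a Boolean circuit that decides membership from their signs. Its *size* is the maximum of the number of polynomials, their degrees, the bit lengths of their coefficients and the number of gates. A semi-algebraic function $f:X\to[0,1]$ is given by a description of $\{(x,u)\mid x\in X,\ u<f(x)\}$. Time is measured in bit operations.

**Moderate Quantities.** Fix $n,M\ge2$. We call a quantity *moderate* if it is at most $M^{n^{O(1)}}$, and *controlled* if it is at most $2^{L}$ for a moderate $L$. All implied constants are absolute.

A polynomial of moderate degree in $O(n)$ variables has moderately many coefficients. Consider matrices of moderate dimension whose entries are such polynomials, with moderate bit lengths. Their determinants and adjugates, and products of moderately many of them, again have moderate degrees and bit lengths. They can be computed in moderate time by evaluation and interpolation.

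**Fact 1** ([Renegar, 1992; Basu *et al.*, 2006])**.** *Suppose a first-order formula over the reals has $O(n)$ variables, a bounded number of quantifier blocks and a quantifier-free part of moderate size. Then a description of the set it defines can be computed in moderate time. So can the list of all sign vectors realized by its polynomials.*

**Nested Weighted Model Integration.** Let $x=(x_1,\dots,x_n)$ range over $[0,1]^n$. *Terms* are generated by the grammar

$$
t \;:=\; w(x,t_1,\dots,t_r)\ \mid\ \sup_y t\ \mid\ \inf_y t\ \mid\ \int t\,dy. \tag{1}
$$

Here $0\le r\le n$, the function $w$ is semi-algebraic, and $y$ is any tuple of the variables. Thus one operator may bind many variables, and variables may be reused. The *depth* $d\geq1$ of a term is the number of levels of its syntax tree. We call $w$ a *weight* if $r=0$ and a *connective* otherwise.

**Assumption: Boundedness.** Every $w$ maps $[0,1]^{n+r}$ to $[0,1]$. Hence every term denotes a function from $[0,1]^n$ to $[0,1]$.

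**Assumption: Lipschitz Connectives.** For each $x$, every connective is $2^M$-Lipschitz in its last $r$ arguments, for the maximum norm. We assume nothing about its continuity in $x$.

**Problem Statement.** We are given a term $t$ whose weights and connectives have size at most $M$, and an error bound $\epsilon\ge2^{-M}$. The goal is to compute a description of a semi-algebraic function $\tilde t:[0,1]^n\to[0,1]$ such that

$$
|\tilde t(x)-t(x)|\le\epsilon\qquad\text{for all }x\in[0,1]^n.
$$

If $t$ has no free variables, its value can then be approximated by bisection on this description.

**Example 1.** *After rescaling, WMI of a bounded weight $w$ over a bounded set $S$ is the term $\int 1_Sw\,dx$. Marginal MAP is $\sup_a\int w(a,y)\,dy$. A game with a fixed number of rounds repeats the prefix $\sup\inf\int$. Products, averages, minima and maxima are admissible connectives. So is $\min(1,t_1/\max(t_2,2^{1-M}))$, which expresses conditioning on evidence of probability at least $2^{1-M}$.*

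## 3 Algorithm

Our algorithm has four steps:

1. ***Step 1. Reduction to Volumes of Slices.*** We process the term from the leaves upwards. Everything except integration is handled by Fact 1.
2. ***Step 2. Reduction to Rational Integrals.*** We approximate the volume of a slice by a linear combination of integrals of rational functions over a sphere.
3. ***Step 3. Rational Approximation.*** For each such integral, we construct many rational functions of the parameters. At any parameter value, only a few of them are inaccurate.
4. ***Step 4. Voting.*** We output a median of the resulting candidates.

**Step 1. Reduction to Volumes of Slices.** Suppose the children of a node have been replaced by semi-algebraic functions. The relations

$$
u<\sup_yf\iff\exists y.\ u<f,\qquad u<\inf_yf\iff\exists u'>u\ \forall y.\ u'<f
$$

let us eliminate a supremum or infimum exactly, by Fact 1. A connective is eliminated by existentially quantifying the values $u_j=f_j(x)$ of its arguments. Each of these equations is expressed by $\forall u'.\ (u'<f_j(x)\leftrightarrow u'<u_j)$.

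For an integral we use, as in [Akshay *et al.*, 2025], that $\int f\,dy$ is the volume of $\{(y,u)\mid 0\le u<f\}$. After renaming variables, the following task remains. We are given a set $S\subseteq\mathbb R^\ell\times[0,1]^k$, with $k\geq 1$ and $\ell+k\le n+1$, and a precision $p$. We must approximate the volume of

$$
S_x=\{y\mid(x,y)\in S\}
$$

within $2^{-p}$ for all $x$. In Steps 2–4, $M$ bounds $p$ and the size of $S$.

**Step 2. Reduction to Rational Integrals.** Let $m=2k+2$, and let $Y$ be uniformly distributed on the unit sphere of $\mathbb R^m$. The $k+1$ numbers $Y_{2j-1}^2+Y_{2j}^2$ are distributed as independent standard exponential variables divided by their sum. Hence the point $y(Y)$ with coordinates $k(Y_{2j-1}^2+Y_{2j}^2)$, for $j\le k$, is uniform on a simplex. This simplex has volume $k^k/k!$ and contains $[0,1]^k$, so

$$
\operatorname{vol}(S_x)=\frac{k^k}{k!}\,\mathbb P[(x,y(Y))\in S].
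$$

Next we remove the Boolean structure, using the sign determination method of [Ben-Or *et al.*, 1986]. Let $f_1,\dots,f_b$ be the polynomials describing $S$, and let $\Sigma$ be the set of their realizable sign vectors. We compute a set $\mathcal E\subseteq\{0,1,2\}^b$ such that the monomials $\sigma^e$, $e\in\mathcal E$, form a basis of the functions on $\Sigma$.

This is done one coordinate at a time. Given a basis for the projection of $\Sigma$ to the first $j$ coordinates, multiply it by $1$, $\sigma_{j+1}$ and $\sigma_{j+1}^2$. The products span the functions on the next projection, and Gaussian elimination extracts a basis.

We expand the indicator of $S$ in the final basis. At any point, $\sigma^e$ is the sign of $f^e=\prod_jf_j^{e_j}$. We thus obtain, in moderate time, rational numbers $c_e$ such that

$$
\operatorname{vol}(S_x)=\sum_{e\in\mathcal E}c_e\,\mathbb E[\operatorname{sign}g_e(x,Y)].\tag{2}
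$$

Here $g_e$ is $f^e(x,y(Y))$, made homogeneous in $Y$ by multiplying its terms by powers of $|Y|^2$. We use the common even degree $D=\max(4M^2,m)$.

The coefficients of $g_e(x,\cdot)$ are polynomials in $x$. We partition $\mathbb R^\ell$ into moderately many *cells* by the signs of $a$ and $a^2-a'^2$, for all $e$ and all coefficients $a,a'$ of $g_e$. On a given cell, either $g_e(x,\cdot)$ vanishes identically and we drop it, or we know a coefficient $a_e(x)$ of largest modulus and its sign. In the latter case we divide $g_e$ by $|a_e(x)|$. This preserves eq. (2). The coefficients become rational functions of $x$ whose largest modulus is $1$. We call such a form *normalized*.

Finally, we replace the sign by a rational function. Approximations of this quality go back to [Newman, 1964], and we use a trapezoidal sum as in [Stenger, 1993].

**Lemma 1.** *Let $p'\ge1$ and $\rho=1+1/p'$. There is an integer $J$, polynomial in $m,D,p'$, such that every normalized real form $g$ of degree $D$ satisfies*

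$$
\Big|\mathbb E[\operatorname{sign}g(Y)]-\frac{2\ln\rho}{\pi}\sum_{|j|\le J}\operatorname{Im}\mathbb E\Big[\frac1{G_j(Y)}\Big]\Big|\le2^{-p'},\qquad G_j=|Y|^D-\mathrm i\rho^jg.
$$

*Proof.* On the sphere, $\operatorname{Im}(1/G_j)=\rho^ju/(1+\rho^{2j}u^2)$ with $u=g(Y)$. Put $h=\ln\rho\le1/p'$. For $u>0$, Poisson summation applied to $1/\cosh$ gives

$$
\frac{2h}\pi\sum_{j\in\mathbb Z}\frac{\rho^ju}{1+\rho^{2j}u^2}=1+2\sum_{l\ge1}\frac{\cos(2\pi l\ln u/h)}{\cosh(\pi^2l/h)}.
$$

The right side is within $5e^{-\pi^2p'}\le2^{-p'}/4$ of $1$. The left side is odd in $u$ and its terms have one sign, so every truncation has modulus at most $2$. For $\eta\le|u|\le(D+1)^m$, the terms with $|j|>J$ contribute at most $\rho^{-J}(\eta^{-1}+(D+1)^m)$. The upper bound on $|u|$ always holds.

It remains to bound $\mathbb P[|g(Y)|\le\eta]$. Write a standard Gaussian vector as $Z=|Z|Y$, with $|Z|$ independent of $Y$. The top Hermite component of $g$ shows that $\mathbb E[g(Z)^2]\ge1$. The inequality of [Carbery and Wright, 2001] therefore gives $\mathbb P[|g(Z)|\le\alpha]=O(D\alpha^{1/D})$ for all $\alpha>0$. Since $|Z|^2\le2m$ with probability at least $1/2$,

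$$
\mathbb P[|g(Y)|\le\eta]=O(D\sqrt m\,\eta^{1/D}).
$$

Choose $\eta$ so that this is at most $2^{-p'}/8$. Then choose $J$ so that the truncation error is at most $2^{-p'}/4$. Both $\log(1/\eta)$ and $J$ are polynomial in $m,D,p'$. The total error is at most $(\frac14+\frac14+\frac38)2^{-p'}$. ∎

**Step 3. Rational Approximation.** Let $L$ be moderate. Let $G$ be a complex form of degree $D$ with $\operatorname{Re}G\ge1$ on the real unit sphere and with coefficients of modulus at most $2^L$. We approximate $\mathbb E[1/G(Y)]$ by deforming the Fermat form into $G$. Put

$$
\Phi=\frac1D\sum_jY_j^D,\qquad F_s=\Phi+sG.
$$

For $\operatorname{Re}s\ge0$, the form $F_s$ has no zero on the real sphere. Indeed, $0<\Phi\le1$ there, and $\operatorname{Re}(G+\Phi/s)\ge1$ when $s\ne0$.

For a form $P$ of degree $qD-m$ with $q\ge1$, define

$$
\omega_P=(q-1)!\,\frac{P\,\Omega}{F_s^q},\qquad I_P(s)=(q-1)!\,\mathbb E\Big[\frac{P(Y)}{F_s(Y)^q}\Big],
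$$

where $\Omega=\sum_j(-1)^{j-1}Y_j\bigwedge_{l\ne j}dY_l$. Then $\omega_P$ is a closed form on $\mathbb P^{m-1}(\mathbb C)\setminus\{F_s=0\}$, and $I_P$ is its integral over the real sphere divided by the area of the sphere. With $P_*=|Y|^{D-m}$ we have $sI_{P_*}(s)=\mathbb E[1/(G+\Phi/s)]$. Hence

$$
\big|sI_{P_*}(s)-\mathbb E[1/G(Y)]\big|\le1/|s|\qquad(\operatorname{Re}s>0).\tag{3}
$$

**The Differential System.** Call a monomial *reduced* if all its exponents are at most $D-2$. Define a linear map $A_\nu(s)$ on forms of degree $\nu$ as follows. It fixes reduced monomials. It sends any other monomial $Y^\alpha$ to $(Y^\alpha/Y_j^{D-1})\,\partial_jF_s$, where $j$ is the first index with $\alpha_j\ge D-1$. Thus $A_\nu(s)=\mathrm{Id}+sN_\nu$, where $N_\nu$ is linear in $G$.

Let $\mu$ be the number of monomials of degree at most $mD$, which is moderate, and put

$$
\chi(s)=\prod_{\nu\le mD}\det A_\nu(s).
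$$

We have $\chi(0)=1$ and $\deg\chi\le\mu$. Since $\|N_\nu\|\le\mu D2^L$, every root of $\chi$ has modulus at least $r_0=1/(\mu D2^L)$.

If $\chi(s)\ne0$, inverting $A_\nu(s)$ writes every form $P$ of degree $\nu\le mD$ as

$$
P=P_{\rm red}+\sum_jh_j\,\partial_jF_s,\tag{4}
$$

where $P_{\rm red}$ is a combination of reduced monomials. There are no reduced monomials of degree $m(D-2)+1$. So the partial derivatives of $F_s$ have no common zero except the origin, and the projective hypersurface $\{F_s=0\}$ is smooth. The Jacobian ring $\mathbb C[Y]/(\partial_1F_s,\dots,\partial_mF_s)$ then has dimension $(D-1)^m$. The $(D-1)^m$ reduced monomials span it, so they form a basis.

Let $\mathcal B$ be the set of reduced monomials of degree congruent to $-m$ modulo $D$. Note that $P_*$ is a combination of them. We have $\frac{d}{ds}\omega_P=-\omega_{PG}$. Moreover, $\omega_{h\partial_jF_s}-\omega_{\partial_jh}$ is exact [Griffiths, 1969].

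Starting from $PG$ with $P\in\mathcal B$, we alternate eq. (4) with this exactness relation. Each round lowers the degree by $D$, so each $A_\nu$ is inverted at most once. This shows that the classes $(\omega_P)_{P\in\mathcal B}$, and hence also the vector $I=(I_P)_{P\in\mathcal B}$, satisfy a system

$$
\chi(s)\,I'(s)=B(s)\,I(s).\tag{5}
$$

The entries of $B$ are polynomials in $s$ and the coefficients of $G$.

The initial values do not depend on $G$. Integration in polar coordinates gives

$$
I_{Y^\alpha}(0)=\frac{D}{\operatorname{area}(S^{m-1})}\prod_j\int_{\mathbb R}u^{\alpha_j}e^{-u^D/D}\,du.
$$

These numbers are controlled. We can compute moderately many of their bits in moderate time, by truncating the range of integration and integrating Taylor series.

We will follow eq. (5) by Taylor expansions. The difficulty is that $B/\chi$ is only controlled. Grönwall's inequality would bound the solutions by the exponential of a controlled number, which would require far too many Taylor terms. The next lemma saves one exponential.

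**Lemma 2** (Stability, Proof in Section 4)**.** *Let $L'\ge L$ be moderate. Suppose that $|s|\le2^{L'}$ and $|\chi(s)|\ge2^{-L'}$ on a disc with center $s_0$ and radius $r$. Let $T$ be the matrix solution of eq. (5) with $T(s_0)=\mathrm{Id}$. Then $\|T(s)\|\le\Lambda$ for $|s-s_0|\le r/2$, where $\Lambda$ is controlled and depends only on $m,D,L'$.*

**Following a Ray.** Let $K$ be moderate, and consider the rays in the directions $1+\mathrm i\kappa/K$ for $\kappa=1,\dots,K$. Their arguments differ by at least $1/(2K)$. Call $\kappa$ *bad for $G$* if some root of $\chi$ has argument within $1/(5K)$ of that of its ray, and *good* otherwise. Each root spoils at most one ray, so at most $\mu$ indices are bad, whatever the value of $K$.

On the ray $\kappa$ we take the points

$$
s_0=0,\qquad s_1=\frac{r_0}{100K}\Big(1+\frac{\mathrm i\kappa}K\Big),\qquad s_{j+1}=\Big(1+\frac1{100K}\Big)s_j\quad(j\geq1).
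$$

We stop at the first $N$ with $|s_N|\ge2^{L+1}$. The number $N$ is moderate, and the points do not depend on $G$.

The $l$-th derivative of a solution of eq. (5) is $B_l/\chi^l$ times that solution, where

$$
B_0=\mathrm{Id},\qquad B_{l+1}=\chi B_l'-l\chi'B_l+B_lB.
$$

For a truncation order $\tau\ge1$, define

$$
\tilde T_j=\sum_{l<\tau}\frac{B_l(s_j)\,(s_{j+1}-s_j)^l}{l!\,\chi(s_j)^l},\qquad R_\kappa(G)=s_N\,\lambda\,\tilde T_{N-1}\cdots\tilde T_0\,\tilde I.\tag{6}
$$

Here $\lambda$ is the row of coefficients of $P_*$, and $\tilde I$ is a rational vector within $2^{-\tau}$ of $I(0)$. Each $R_\kappa$ is a rational function of the coefficients of $G$.

**Lemma 3.** *There is a moderate $\tau$, independent of $G$, with the following property. If $\kappa$ is good for $G$, then the denominators in eq. (6) are nonzero and $|R_\kappa(G)-\mathbb E[1/G(Y)]|\le2^{-L}$.*

*Proof.* Since $\sin(1/(5K))\ge1/(6K)$, every root $\zeta$ of $\chi$ satisfies $|s_j-\zeta|\ge\max(|s_j|,|\zeta|)/(6K)$. Consider the disc around $s_j$ of radius $\max(|s_j|,r_0)/(12K)$. On this disc $|s-\zeta|\ge|\zeta|/(12K)$, and so

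$$
|\chi(s)|=\prod_\zeta|1-s/\zeta|\ge(12K)^{-\mu}.
$$

Lemma 2 therefore applies to all these discs with a common moderate $L'$.

The step from $s_j$ to $s_{j+1}$ is at most a quarter of the radius. By Cauchy's estimates, the exact transition matrix $T_j$ of this step satisfies $\|T_j\|\le\Lambda$ and $\|T_j-\tilde T_j\|\le\Lambda2^{1-\tau}$. Consequently,

$$
\|T_{N-1}\cdots T_0-\tilde T_{N-1}\cdots\tilde T_0\|\le N(2\Lambda)^N2^{-\tau}.
$$

The quantities $N(2\Lambda)^N$, $|s_N|$, $\|\lambda\|$ and $\|I(0)\|$ are controlled. Hence a moderate $\tau$ gives $|R_\kappa(G)-s_NI_{P_*}(s_N)|\le2^{-L-1}$. Eq. (3) completes the proof. ∎

**Step 4. Voting.** Apply Lemma 1 with $p'=p+2+\lceil\log_2(1+\sum_e|c_e|)\rceil$. On each cell, this gives forms $G_{e,j}(x)$ for $e\in\mathcal E$ and $|j|\le J$. Choose a moderate $L$ such that $2^L$ bounds their coefficients and $3(2J+1)2^{-L}\le2^{-p'}$. Let $\hat c$ be a rational number within $2^{-L}$ of $2\ln\rho/\pi$. Put $K=2\mu|\mathcal E|(2J+1)+1$ and

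$$
v_\kappa(x)=\hat c\sum_{e}\sum_{|j|\le J}c_e\operatorname{Im}R_\kappa(G_{e,j}(x)),\qquad\kappa=1,\dots,K.
$$

Since $x$ is real, each $v_\kappa$ is a quotient of real polynomials on each cell. We give it the value $0$ wherever a denominator vanishes. The output is

$$
\tilde v(x)=\operatorname{median}(v_1(x),\dots,v_K(x)),\quad\text{clamped to }[0,1].
$$

**Algorithm Termination and Correctness.** We first state what Steps 2–4 achieve, and then the result for arbitrary terms.

**Proposition 1** (Volumes of slices)**.** *Let $S\subseteq\mathbb R^\ell\times[0,1]^k$ have size at most $M$, with $\ell+k\le n+1$, and let $p\le M$. Steps 2–4 compute, in time $M^{n^{O(1)}}$, a description of a piecewise rational function $\tilde v$ such that $|\tilde v(x)-\operatorname{vol}(S_x)|\le2^{-p}$ for every $x\in\mathbb R^\ell$.*

*Proof.* Fix $x$. At most $\mu|\mathcal E|(2J+1)<K/2$ indices are bad for some $G_{e,j}(x)$. For every other index $\kappa$, eq. (2), Lemmas 1 and 3, and the bound $|\mathbb E[1/G]|\le1$ give

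$$
|v_\kappa(x)-\operatorname{vol}(S_x)|\le\sum_e|c_e|\,\big(2^{-p'}+3(2J+1)2^{-L}\big)\le2^{-p}.
$$

A majority of the candidates is accurate, so their median is accurate.

For the running time, we substitute $G_{e,j}(x)$ for $G$ before computing, and clear denominators by powers of $a_e(x)$. All matrices then have entries that are polynomials in $s$ and $x$. We obtain $\chi$ and $B$ from determinants, adjugates and products. Each step of the recurrence for $B_l$ adds a moderate amount to degrees and bit lengths. Finally, eq. (6) and the definition of $v_\kappa$ involve moderately many factors and summands. So all numerators and denominators are computed in moderate time.

There are moderately many cells. On each of them, $u$ is below the median exactly when a majority of the inequalities $u<v_\kappa(x)$ hold. This gives a description of moderate size. ∎

**Theorem 1** (Termination and correctness)**.** *Let $t$ be a term of depth $d$ in $n\ge2$ variables that satisfies the boundedness and Lipschitz assumptions of Section 2. Suppose that its weights and connectives have size at most $M$, and let $\epsilon\ge2^{-M}$. Then $t$ denotes a Borel function. In deterministic time $M^{n^{O(d)}}$, the algorithm returns a description of a semi-algebraic function $\tilde t$ such that*

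$$
t(x)-\epsilon\le\tilde t(x)\le t(x)+\epsilon\qquad\text{for all }x\in[0,1]^n.
$$

*Proof.* Run Step 1, using Proposition 1 with a precision $p$ at every integral. Suprema, infima and integrals do not increase uniform errors, and a connective multiplies them by at most $2^M$. By induction, a subterm of depth $j$ is approximated within $2^{(M+1)j-p}$. Since $p$ is arbitrary, the same induction shows that each subterm is a uniform limit of semi-algebraic functions. It is therefore Borel, and the next integral is well defined.

Take $p=(M+1)(d+1)$, which gives an error of at most $\epsilon$. Suppose that $M'\ge p$ bounds the sizes of the descriptions of the children of a node. By Fact 1 and Proposition 1, the node is processed in time $(M')^{n^{O(1)}}$, and its output has at most that size. There are $d$ levels and at most $n^d$ nodes. The total time is $p^{n^{O(d)}}=M^{n^{O(d)}}$. ∎

## 4 Proof of Stability

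We prove Lemma 2 by comparing two norms on cohomology. One is given by coordinates in the basis $(\omega_P)$. The other is the Hodge norm, in which parallel transport is well behaved.

**Tools from Hodge Theory.** Let $X=\{F=0\}\subset\mathbb P^{m-1}(\mathbb C)$ be smooth of degree $D$, and let $H$ be its primitive cohomology in degree $m-2$. Write $[P]\in H$ for the Poincaré residue of $\omega_P$. The *Hodge norm* of a class $v=\sum v^{a,b}$ is given by

$$
\|v\|^2=\sum_{a,b}\Big|\int_Xv^{a,b}\wedge\overline{v^{a,b}}\Big|.
$$

By the Hodge–Riemann relations, this is a Hermitian norm, and the cup product has a unitary matrix in any orthonormal basis. We use three classical results.

**Fact 2** ([Griffiths, 1969])**.** *If $P$ ranges over a basis of the Jacobian ring in each degree $qD-m$, $1\le q\le m-1$, then the classes $[P]$ form a basis of $H$.*

**Fact 3** ([Carlson and Griffiths, 1980; Scheja and Storch, 1975])**.** *Let $P$ and $P'$ have degrees $qD-m$ and $q'D-m$. Then $\int_X[P]\wedge[P']$ vanishes if $q+q'<m$. If $q+q'=m$, it equals*

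$$
\pm(2\pi\mathrm i)^{m-2}D\cdot\operatorname{Res}(PP'),
$$

*where $\operatorname{Res}$ is the Grothendieck residue for $(\partial_1F,\dots,\partial_mF)$ and the sign depends only on $m$ and $q$.*

*Moreover, write $\partial_jF(Y)-\partial_jF(Z)=\sum_l\theta_{jl}(Y,Z)(Y_l-Z_l)$ using divided differences. Expand $\det(\theta_{jl})$ in a basis of the Jacobian ring, in both $Y$ and $Z$. The resulting coefficient matrix is the inverse of the matrix of the pairing $\operatorname{Res}(PP')$ in that basis.*

**Fact 4** ([Griffiths and Schmid, 1969]; see also [Sabbah and Schnell, 2022])**.** *Consider a holomorphic family of such hypersurfaces over a disc, with $\dim H\le\mu$. Parallel transport from the center to a point at most half the radius away changes Hodge norms by a factor of at most $\exp(O(m\sqrt\mu))$.*

We recall where this constant comes from. Write the Higgs field over the unit disc as $\Theta\,dz$, and use Hilbert–Schmidt norms. Flat classes satisfy $|d\log\|v\||\le2\|\Theta\|\,|dz|$. The curvature formula for Hodge bundles gives

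$$
\partial_z\partial_{\bar z}\log\|\Theta\|^2\ge\|[\Theta,\Theta^*]\|^2/\|\Theta\|^2.
$$

If $E$ acts on $H^{a,b}$ as multiplication by $a$, then $[E,\Theta]=-\Theta$. Hence

$$
\|\Theta\|^2=|\operatorname{tr}(E[\Theta,\Theta^*])|\le m\sqrt\mu\,\|[\Theta,\Theta^*]\|.
$$

Ahlfors' lemma now gives $\|\Theta\|=O(m\sqrt\mu)/(1-|z|^2)$, as required.

*Proof of Lemma 2.* Fix $s$ in the disc and put $F=F_s$. The coefficients of $F$ and the determinants $\det A_\nu(s)$ are controlled. The product of these determinants has modulus at least $2^{-L'}$. So every $\|A_\nu(s)^{-1}\|$ is controlled, and the division in eq. (4) increases coefficients by at most a controlled factor. All bounds below depend only on $m,D,L'$.

*(i) A neighborhood of smooth hypersurfaces.* Apply eq. (4) to the monomials $Y_j^{m(D-2)+1}$, whose reduced parts are zero. It follows that $1/|\nabla F(Y)|$ is controlled on the set of complex $Y$ with $\max_j|Y_j|=1$. Hence there is a controlled $\Lambda_1$ such that $|\nabla F'|\ge1/\Lambda_1$ on this set whenever the coefficients of $F'$ are within $1/\Lambda_1$ of those of $F$. Let $\mathcal U$ be this polydisc of forms. All its members define smooth hypersurfaces.

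*(ii) Upper bound for simple poles.* Let $P_0$ be a monomial of degree $D-m$, and let $F'\in\mathcal U$. The residue of $P_0\Omega/F'$ is a holomorphic form on $\{F'=0\}$, so its Hodge norm is its $L^2$ norm.

Consider the part of the hypersurface where $Y_1=1$ and all $|Y_l|\le1$. By Euler's identity and (i), at each point some $j\ne1$ satisfies $|\partial_jF'|\ge1/(m^2\Lambda_1)$. There the residue equals

$$
\pm\frac{P_0}{\partial_jF'}\bigwedge_{l\ne1,j}dY_l.
$$

For fixed $j$, these points project at most $D$-to-one into the unit polydisc with coordinates $(Y_l)_{l\ne1,j}$. Summing over $j$ and over the $m$ affine charts shows that the Hodge norm is controlled.

*(iii) Upper bound for all basis elements.* Identify the cohomology groups over $\mathcal U$ with $H$ by parallel transport. The residue of $P_0\Omega/F'$ then becomes a holomorphic $H$-valued function of $F'$. By (ii) and Fact 4, on the polydisc of half the radius this function is controlled in the Hodge norm at $F$.

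Every $P\in\mathcal B$ factors as $P_0P_1\cdots P_{q-1}$ with $q<m$, where $P_0$ is a monomial of degree $D-m$ and the other factors are monomials of degree $D$. Up to sign, $[P]$ is the derivative of the above function at $F$ in the directions $P_1,\dots,P_{q-1}$. By Cauchy's estimates, $\|[P]\|$ is controlled.

*(iv) Lower bound.* By Fact 2, the classes $[P]$, $P\in\mathcal B$, form a basis of $H$. Let $W$ be the matrix whose rows are their coordinates in an orthonormal basis. Let $Q$ be their cup product matrix. Then $|\det W|^2=|\det Q|$.

By Fact 3, $Q$ is block anti-triangular when $\mathcal B$ is ordered by degree. Its anti-diagonal blocks are blocks of the residue pairing, multiplied by scalars of modulus at least $1$. The residue pairing only matches complementary degrees. Hence the inverses of its blocks are blocks of the coefficient matrix of $\det(\theta_{jl})$ in the reduced monomials.

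The polynomial $\det(\theta_{jl})$ has degree $m(D-2)$ and controlled coefficients. They remain controlled after applying eq. (4) in $Y$ and in $Z$. Therefore $1/|\det Q|$ is controlled, and so is $1/|\det W|$. Since $\|W\|$ is controlled by (iii), Cramer's rule shows that $\|W^{-1}\|$ is controlled.

*(v) Conclusion.* Let $|s-s_0|\le r/2$. Since the classes $[P]$ satisfy eq. (5), row $P$ of $T(s)$ is obtained by transporting the class $[P]$ from $s$ to $s_0$ and expanding it in the basis at $s_0$. Its Hodge norm at $s$ is controlled by (iii). It remains controlled after transport by Fact 4. Its coordinates at $s_0$ are then controlled by (iv). ∎

## 5 Applications and Tightness

**Nested Probability Thresholds.** Thresholds are not Lipschitz connectives, but they can be handled with a tolerance. Consider formulas over $[0,1]^n$ built from quantifier-free descriptions by $\wedge$, $\vee$, $\exists y$, $\forall y$ and $\mathbb P_y[\varphi]\ge\theta$, with $\theta$ rational. We read $\mathbb P_y$ as inner Lebesgue measure. Let $\varphi^\delta$ be obtained from $\varphi$ by raising every threshold by $\delta$. The polynomial constraints are left unchanged.

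**Corollary 1.** *Let $\varphi$ be such a formula, of depth $d$ in $n\ge2$ variables, and let $\delta>0$ be rational. Let $M$ bound the sizes of the descriptions and the bit lengths of $\delta$ and the thresholds. In time $M^{n^{O(d)}}$ one can compute a quantifier-free description $\psi$ such that $\varphi^\delta\Rightarrow\psi\Rightarrow\varphi$ at every point of $[0,1]^n$.*

*Proof.* We use induction on $\varphi$. The logical operators preserve both implications and are eliminated by Fact 1. For $\mathbb P_y[\varphi_1]\ge\theta$, let $\psi_1$ be the description obtained for $\varphi_1$. By Proposition 1, compute $\tilde v$ within $\delta/2$ of $\mathbb P_y[\psi_1]$, and return $\tilde v\ge\theta+\delta/2$. Both implications follow from

$$
\mathbb P_y[\varphi_1^\delta]\le\mathbb P_y[\psi_1]\le\mathbb P_y[\varphi_1].
$$

The running time is bounded as in Theorem 1. ∎

**Controlled Lévy Flights.** Lévy flights are a motivating example in [Akshay *et al.*, 2025]. We treat a version with a controller, an adversary and no bound on the number of steps.

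Let $C,A\subseteq[0,1]^n$ be disjoint semi-algebraic sets, let $f:[0,1]^{3n}\to[0,1]^n$ be semi-algebraic, and let $\gamma\in(0,1]$ be rational. At a state $x\in C$, the controller chooses $a$ and then the adversary chooses $b$. The next state is $f(x,a,b)$ plus noise with the Cauchy density

$$
c_\gamma(u)=\prod_{j=1}^n\frac{\gamma}{\pi(\gamma^2+u_j^2)}.
$$

The game ends when the state leaves $C$, and the controller wins if it then lies in $A$. The *value* is the unique Borel solution $V:[0,1]^n\to[0,1]$ of the Bellman equation

$$
V(x)=1_A(x)+1_C(x)\,\sup_a\inf_b\int_{[0,1]^n}c_\gamma(y-f(x,a,b))\,V(y)\,dy.\tag{7}
$$

For Lipschitz data given as a black box, dynamic programming requires a power of $1/\epsilon$ queries [Chow and Tsitsiklis, 1989]. Our data are explicit but may be discontinuous. To keep the depth bounded, we recompress the approximation after each round. The idea that analytic noise permits high-precision computation appears, for invariant measures without control, in [Braverman *et al.*, 2012].

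**Theorem 2.** *Let $M$ bound the sizes of $C$, $A$ and the components of $f$, the bit length of $\gamma$, and the numbers $1/\gamma$ and $\log(1/\epsilon)$. A semi-algebraic function that is uniformly within $\epsilon$ of $V$ can be computed in time $M^{n^{O(1)}}$.*

*Proof.* For a continuous $U:[0,1]^n\to\mathbb R$, let $\bar U$ be $U$ clamped to $[0,1]$, and define

$$
\mathcal VU(x)=1_A(x)+1_C(x)\sup_a\inf_b\bar U(f(x,a,b)),\qquad \mathcal HU(z)=\int_{[0,1]^n}c_\gamma(y-z)\,\mathcal VU(y)\,dy.
$$

The operator $\mathcal V$ does not increase uniform distances, and it maps polynomials to semi-algebraic functions. So $\mathcal VU$ is Borel.

A jump from any $z\in[0,1]^n$ leaves the cube with probability at least $\frac2\pi\arctan\gamma\ge\gamma/2$. Hence $\mathcal H$ is a contraction with factor $1-\gamma/2$. Its unique fixed point $U^*$ gives the unique solution $V=\mathcal VU^*$ of eq. (7).

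For real $u,v$ with $|v|\le\gamma/2$, we have $|\gamma^2+(u+\mathrm iv)^2|\ge\frac34(\gamma^2+u^2)$. Therefore, for every $U$, the function $\mathcal HU$ extends holomorphically to the region $|\operatorname{Im}z_j|\le\gamma/2$, with modulus at most $(4/3)^n$.

Interpolate $\mathcal HU$ at Chebyshev points, with degree $N$ in each variable. We apply the one-dimensional estimates [Trefethen, 2013] to one variable at a time. They bound the error by $O(N/\gamma)^ne^{-\Omega(\gamma N)}$ and the norm of the interpolation operator by $O(N)^n$. Cauchy's estimates also bound the derivatives of $\mathcal HU$, so its values at the nodes can be replaced by values at nearby rational points.

It follows that there is a rational polynomial within $\epsilon\gamma/4$ of $\mathcal HU$ whose degree and bit length are polynomial in $n$ and $M$, *independently of $U$*. It is computable from moderately many values $\mathcal HU(z)$ at rational points, each known to polynomially many bits.

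Let $U$ itself be a polynomial of this size. Then $(\pi\gamma)^nc_\gamma(y-z)\,\mathcal VU(y)$ is a $[0,1]$-valued semi-algebraic function of $y$. Fact 1 gives its description in moderate time, and Proposition 1 gives the required bits of its integral.

Start from $U_0=0$, and let $U_{j+1}$ be the computed approximation of $\mathcal HU_j$. Then

$$
\|U_j-U^*\|_\infty\le(1-\gamma/2)^j+\epsilon/2.
$$

After $O(\gamma^{-1}\log(2/\epsilon))$ rounds this is at most $\epsilon$, and we return $\mathcal VU_j$. Each round takes moderate time. ∎

**Tightness.** The dependence on depth in Theorem 1 cannot be made singly exponential. This follows from the construction of [Davenport and Heintz, 1988], in the tent-map form of [Brown and Davenport, 2007]. Using brackets for indicators, let $t_0(x,y)=[y=1-|2x-1|]$ and

$$
t_{j+1}(x,y)=\sup_z\inf_{u,v}\max\big(1-[(u,v)\in\{(x,z),(z,y)\}],\ t_j(u,v)\big).
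$$

The term $t_j$ uses five variables and has depth $O(j)$. It is the indicator of the graph of the $2^j$-th iterate of the tent map. Hence $\sup_y\,[y>1/2]\,t_j(x,y)$ switches between $0$ and $1$ exactly $2^{2^j}$ times.

A set with a description of size $M'$ has at most $(M')^2$ boundary points when restricted to a line. So every $1/3$-tight approximation of this term has size at least $2^{2^{j-1}}$.

Polynomial dependence on $n$ is also unlikely. A single integral with $\epsilon<2^{-n-1}$ counts the models of a Boolean formula over the atoms $x_j\ge1/2$.

## Conclusion

In this work, we showed that bounded nested WMI queries with Lipschitz connectives admit uniform approximate quantifier elimination. For fixed dimension and depth, the time is polynomial in the input size and in the number of digits. For fixed depth, it is singly exponential in the dimension. With Cauchy noise, the method extends to reachability games of unbounded horizon, at a cost that depends on the inverse noise scale.

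Our guarantees are additive, and we do not decide exact ties with a probability threshold. The algorithm has not been implemented and its exponents are large. Whether its rational approximations can speed up practical WMI solvers remains open.
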